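# A Short Proof of the Finite Sample Theorem for the Constant Modulus Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a theorem of Leshem and van der Veen, which says how many i.i.d. samples place a local minimum of a sample cost within distance $\delta$ of a nondegenerate local minimum of the expected cost. We assume a second order expansion with cubic remainder and square integrable coefficients. The proof compares the sample cost at two nearby points of one radius. The explicit sample size is obtained with its exact constant when $\delta$ is small and the gradient has nonzero variance. Neither restriction can be dropped.

## 1. INTRODUCTION

The constant modulus (CM) criterion of Godard [4] and of Treichler and Agee [10] is a standard tool for blind equalization and source separation. Johnson et al. [5] review the theory of the expected cost. A receiver, however, can only minimize an average over finitely many samples.

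Leshem and van der Veen [8, Theorem 2.1] related the local minima of the two functions, for a general cost. They show that the sample Hessian is positive definite, estimate its inverse, and locate the minimum of the quadratic approximation. A second argument returns from the approximation to the sample cost.

The same question is classical in statistics. The simplest argument we know goes back to Cramér [2]; see Lehmann and Casella [7, Ch. 6, Theorem 5.1] and Fan and Li [3, Theorem 1]. If a function is larger on a sphere than at its center, it has a local minimum inside. Zeng, Tong and Johnson [12] use a related boundary test for the expected CM cost. Comparison with the center loses a factor of two in the radius, and it cannot give the sample size of [8] (see Section 3).

This loss can be avoided by controlling derivatives away from the center. Aitchison and Silvey [1] use the sign of the radial derivative on a sphere, as does Spokoiny [9, Theorem 3.2] for convex costs. Kuchibhotla [6] uses a contraction mapping, with a Hessian bound throughout a ball. For global minima, Zekhnini, Escande and Iutzeler [11] use chaining under subgaussian assumptions.

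In this paper we compare a point of the sphere with a point *slightly inside it*, on the same radius. This is a finite difference form of the radial test of [1, 9]. Like the classical argument it needs only two function values, but it does not lose the factor of two. One application of Chebyshev's inequality then handles all the random terms together. The sample Hessian is never inverted or shown to be positive definite, and we need no auxiliary minimizer, fixed point theorem, covering argument or union bound.

## 2. MAIN THEOREM

Let $J(w;x)$ be a real cost, continuous in $w\in\mathbb R^d$ and measurable in the observation $x$. Let $x_1,\dots,x_N$ be i.i.d. copies of $x$. A bar denotes the average over these samples, and the finite sample cost is
$$J_N(w)=\frac1N\sum_{k=1}^N J(w;x_k).$$
We use the Euclidean norm for vectors and the Frobenius norm for matrices.

Let $w_0$ be a local minimum of $EJ(w;x)$, with $E|J(w_0;x)|<\infty$. Write $g=g(x)$ and $H=H(x)$ for the gradient and Hessian of $J(\cdot\,;x)$ at $w_0$. We assume that for some $r\in(0,1]$ and all $\|h\|\le r$,
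$$\bigl|J(w_0+h;x)-J(w_0;x)-g^Th-\tfrac12h^THh\bigr|\le K(x)\|h\|^3, \tag{1}$$
where $g$, $H$ and $K\ge0$ have finite second moments. This makes explicit the regularity used in [8], whose proof needs the variance of the gradient, a central limit theorem for the Hessian, and a cubic remainder bound. We allow $K$ to be random, so that the CM cost in Gaussian noise is covered.

Taking expectations in (1) shows that $Eg=0$ and that $EH$ is the Hessian of $EJ$ at $w_0$. As in [8], we assume that this matrix is positive definite. Put
$$\lambda=\lambda_{\min}(EH)>0,\qquad \sigma^2=\operatorname{Var}(g)=E\|g\|^2.$$
Finally, let $D_N$ be the distance from $w_0$ to the set of local minima of $J_N$, with $D_N=\infty$ if there are none.

**Theorem 2.1.** *Under these assumptions, for all $\varepsilon\in(0,1)$ and $\delta>0$ there is a number $N(\varepsilon,\delta)$ such that*
$$P(D_N<\delta)>1-\varepsilon\qquad\text{whenever }N\ge N(\varepsilon,\delta).$$
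*If $\sigma>0$, there is a $\delta_0>0$, independent of $\varepsilon$, such that for $\delta\le\delta_0$ one may take*
$$N(\varepsilon,\delta)=\frac{\sigma^2}{\lambda^2\,\varepsilon\,\delta^2}. \tag{2}$$

For $\delta>\delta_0$ one may use $N(\varepsilon,\delta_0)$. The proof in [8] also takes the radius sufficiently small, and Section 3 shows that (2) can fail for large $\delta$ or for $\sigma=0$.

The formulas in our copy of [8] are only partly legible, so (2) is the threshold to which its Chebyshev argument leads. A reading with $\lambda$ in place of $\lambda^2$ follows from (2) when $\lambda\ge1$, and is false in general (Section 3).

**Proof.** Enlarging $\delta$ enlarges the event $\{D_N<\delta\}$, so it suffices to treat small $\delta\le r$. Put
$$s=\sqrt\delta,\qquad Q=(1-s/2)H-2sKI.$$
The smallest eigenvalue $\lambda_\delta$ of $EQ$ tends to $\lambda$ as $\delta\to0$, so we may assume $\lambda_\delta>0$. Also $E\|Q\|^2\le\tau^2:=E(\|H\|+2\sqrt d\,K)^2<\infty$.

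Suppose that $D_N\ge\delta$. The minimum of $J_N$ over the closed ball of radius $\delta$ about $w_0$ cannot be attained in the interior. It is therefore attained at some $w_0+\delta u$ with $\|u\|=1$. Applying (1) at two points and averaging over the samples gives
$$
\begin{aligned}
0&\ge J_N(w_0+\delta u)-J_N\bigl(w_0+(1-s)\delta u\bigr)\\
&\ge s\delta\,\bar g^Tu+s(1-s/2)\delta^2\,u^T\bar Hu-2\bar K\delta^3\\
&=s\delta\,\bigl(\bar g^Tu+\delta\,u^T\bar Qu\bigr).
\end{aligned}
$$
Since $u^T\bar Qu\ge\lambda_\delta-\|\bar Q-EQ\|$, we have shown that $D_N\ge\delta$ implies
$$\lambda\delta\sqrt N\ \le\ W:=\frac{\lambda}{\lambda_\delta}\sqrt N\,\bigl(\|\bar g\|+\delta\|\bar Q-EQ\|\bigr). \tag{3}$$

Both $\bar g$ and $\bar Q-EQ$ are centered i.i.d. averages, with mean squares $\sigma^2/N$ and at most $\tau^2/N$. By the triangle inequality in $L^2$,
$$EW^2\le(\lambda/\lambda_\delta)^2(\sigma+\delta\tau)^2. \tag{4}$$
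Chebyshev's inequality now gives
$$P(D_N\ge\delta)\le\frac{(\sigma+\delta\tau)^2}{N\lambda_\delta^2\,\delta^2}. \tag{5}$$
This proves the first assertion. For $\sigma>0$ it also proves (2) up to a factor that tends to $1$ as $\delta\to0$.

To remove that factor, we keep the part of $EW^2$ that Chebyshev's inequality discards. Let $\sigma>0$, and let $\delta\to0$ and $N\to\infty$ in any manner. The second term of $W$ tends to zero in $L^2$. By the central limit theorem, $W$ therefore converges in distribution to $\|Z\|$, where $Z$ is a centered Gaussian vector with the covariance of $g$. The function $y^2\mathbf 1_{\{y<\sigma\}}$ is nonnegative and lower semicontinuous, so (4) and the portmanteau theorem give
$$\limsup E[W^2;\,W\ge\sigma]\ \le\ \sigma^2-E\bigl[\|Z\|^2;\,\|Z\|<\sigma\bigr]\ <\ \sigma^2.$$
The last inequality holds because $Z$ is a nonzero centered Gaussian vector, so that $P(0<\|Z\|<\sigma)>0$.

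Thus $E[W^2;W\ge\sigma]<\sigma^2$ for all $\delta\le\delta_1$ and $N\ge N_1$, where $\delta_1$ and $N_1$ do not involve $\varepsilon$. Let $\delta_0=\min\{\delta_1,\ \sigma/(\lambda\sqrt{N_1})\}$. If $\delta\le\delta_0$ and $N$ is at least (2), then $N\ge N_1$, and (3) gives
$$P(D_N\ge\delta)\le P\bigl(W\ge\sigma/\sqrt\varepsilon\bigr)\le\frac{\varepsilon}{\sigma^2}\,E[W^2;\,W\ge\sigma]<\varepsilon.\qquad\blacksquare$$

A sharper bound based on asymptotic normality is announced in [8], with the details deferred. One such bound can be read off from (3). For fixed $t>0$, taking $\delta=t/(\lambda\sqrt N)$ gives
$$\limsup_{N\to\infty}P\bigl(\lambda\sqrt N\,D_N\ge t\bigr)\le P(\|Z\|\ge t).$$

## 3. THE CM COST FUNCTION AND OTHER EXAMPLES

We first check (1) for the CM cost, and then test the statement of the theorem on two quadratic costs. None of this is used in the proof.

**The CM cost.** Let $x$ be the vector of array outputs and $J(w;x)=(|w^Hx|^2-\gamma)^2$. Complex vectors are identified with their real and imaginary parts. Put
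$$y=w_0^Hx,\qquad z=h^Hx,\qquad a=|y|^2-\gamma,\qquad b=2\operatorname{Re}(y^*z).$$
Then
$$J(w_0+h;x)=a^2+2ab+\bigl(b^2+2a|z|^2\bigr)+\bigl(2b|z|^2+|z|^4\bigr).$$
The last bracket is the Taylor remainder, so (1) holds with $r=1$ and $K=(4\|w_0\|+1)\|x\|^4$. The norms of $g$ and $H$ are at most a constant times $1+\|x\|^4$. Hence the moment conditions hold if $E\|x\|^8<\infty$, in particular for mixtures of bounded sources in Gaussian noise.

For complex weights the cost is invariant under $w\mapsto e^{i\theta}w$, so the full Hessian at a minimum $w_0\ne0$ is singular. One then applies the theorem on the real hyperplane $S=\{w:\operatorname{Im}(w_0^Hw)=0\}$, assuming that the Hessian is positive definite there. A local minimum $w$ of $J_N$ on $S$ with $\|w-w_0\|<\|w_0\|$ is also an unconstrained local minimum. Indeed, the map $v\mapsto v\,(w_0^Hv)^*/|w_0^Hv|$ is continuous near $w$, fixes $w$, takes values in $S$ and preserves $J_N$.

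**The restrictions on (2).** Let $d=1$ and $J=\alpha w+\beta w^2/2$, where $\alpha=\pm\sigma$ and $\beta\in\{-1,3\}$ are independent fair choices. Then $w_0=0$ and $\lambda=1$. For $N=1$, the sample cost has no local minimum with probability $1/2$. Yet for $\varepsilon=1/4$, formula (2) permits $N=1$ whenever $\delta\ge2\sigma$. So (2) fails here for large $\delta$, and for every $\delta$ if $\sigma=0$.

**The form of (2).** Let $J=c\|w-x\|^2/2$, where $c>0$ and $x$ is standard Gaussian in $\mathbb R^d$. Then $w_0=0$, $\lambda=c$, $\sigma^2=c^2d$ and $D_N=\|\bar x\|$. If $N$ is $\kappa$ times (2), rounded up, then
$$P(D_N\ge\delta)\longrightarrow P\bigl(\|x\|^2\ge\kappa d/\varepsilon\bigr)\qquad(\delta\to0).$$
For $\kappa<\varepsilon<1$, this limit tends to $1$ as $d\to\infty$. Hence (2) cannot be multiplied by any universal constant $\kappa<1$. Replacing $\lambda^2$ by $\lambda$ amounts to taking $\kappa=c$, and so fails for small $c$.

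The same example with $d=1$ shows why comparison with the center is not enough. The inequalities $J_N(\pm\delta)>J_N(0)$ both hold exactly when $|\bar x|<\delta/2$. Take $\varepsilon=1/4$ and $N=\lceil4/\delta^2\rceil$, as in (2). As $\delta\to0$, the probability that this test fails tends to $P(|x|\ge1)\approx0.317$, which exceeds $\varepsilon$.
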